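# The Need for Nonlinearity: Only a Mismatch?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear estimators can miss the minimax rate when smoothness is measured in one norm and error in another. Donoho, Johnstone, Kerkyacharian and Picard record a suggestion of Ibragimov that this mismatch is the cause of the inefficiency. We ask whether he was right. The class is $\{\|P(D)f\|\le 1\}$, and the loss is the same translation-invariant norm $\|\cdot\|$.

For classical smoothness he was: linear estimators are minimax up to a constant that does not depend on the norm. Under a growth condition on $P$, they attain the minimax exponent in every such norm if and only if $P$ satisfies Bohr's inequality up to subpolynomial factors. For a Schrödinger-type operator the suggestion fails in the ordinary $L^p$ norms. In the plane, linear estimators are inefficient for every finite $p\neq2$. For $4/3\le p\le4$ they lose an exact power of a logarithm, caused by Kakeya sets, and otherwise they lose a power of the noise level. In every dimension $d\ge2$, their near-minimaxity for $2d/(d+1)\le p\le 2$ is equivalent to the Bochner–Riesz conjecture for the paraboloid.

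**Key Words and Phrases:** Minimax Estimation, Linear Estimators, Soft Thresholding, Bohr's Inequality, Bochner–Riesz Multipliers, Kakeya Sets.

## 1 Classical Linearity

Suppose that $Y\sim N(\theta,\epsilon^2)$ and $|\theta|\le1$. Under squared error, the best rule of the form $cY$ is within a factor $1.25$ of minimax [17, 11].

There is a counterpart for curves. If $\|f^{(\ell)}\|_p\le1$ and error is measured in $L^p$, a kernel estimator attains the minimax rate [3, 16]. In both statements one norm plays two roles: it describes what is known about the object, and it measures the error.

## 2 Post-Classical Nonlinearity

### 2.1 What is known

Later work separated the two roles.

- ⋆ Under quadratic loss, linear estimators are asymptotically minimax over Sobolev ellipsoids [25], and nearly minimax over quadratically convex orthosymmetric sets [11]. For a linear functional they are nearly minimax over any convex symmetric class [8].

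- ⋆ Juditsky and Nemirovski [18] proved optimality within a logarithmic factor when the class and the dual ball of the loss are spectratopes. This includes $\ell^p$ classes with $p\ge2$ under $\ell^q$ losses with $q\le2$.

- ⋆ Nemirovskii, Polyak and Tsybakov [22, 23] found that every linear estimator can miss the rate when an $L^p$ class is paired with an $L^q$ loss, $q>p$. The later examples for Besov bodies [9] and total variation on grids [26] also have $q>p$.

### 2.2 Ibragimov's proposal

Donoho, Johnstone, Kerkyacharian and Picard [10, Section 6.2.2] report Ibragimov's private reaction to the negative results. In his view the inefficiency comes from posing the problem with a loss that does not match the class. Their reply is that wavelet shrinkage is simple and visibly better on data.

That reply leaves open whether the proposal is true. *If the class and the loss use the same norm, can nonlinearity still improve the rate?* We know of no treatment of this question. The proposal was informal, and the formalization below is ours.

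## 3 Matched Problems

### 3.1 The Setting

We work with complex functions on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, which has total mass one. Write $f_k$ for the coefficient of $e_k(x)=e^{ik\cdot x}$ in $f$. We observe

$$y_k=f_k+\epsilon z_k,\qquad k\in\mathbb Z^d,$$

where the $z_k$ are independent standard complex Gaussians, $E|z_k|^2=1$. We abbreviate this as $Y=f+\epsilon Z$. The usual calibration with sample size is $\epsilon\asymp n^{-1/2}$.

The operator $a(D)$ multiplies the $k$-th coefficient by $a(k)$. Its norm on $L^p$ is $\|a\|_{M_p}$. We put $\langle k\rangle=(1+|k|^2)^{1/2}$ and $1/p+1/p'=1$.

An *invariant norm* is any translation-invariant norm on the trigonometric polynomials. Examples are the $L^p$, Orlicz, Lorentz, Besov and Triebel norms, and those of BMO and bounded variation. Fix a symbol $P$ for which all the sets

$$S_\lambda=\{k:|P(k)|\le\lambda\}$$

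are finite. The *matched problem* has class and minimax risk

$$\mathcal F=\{f\text{ a trigonometric polynomial}:\|P(D)f\|\le1\},\qquad R_N(\epsilon)=\inf_{\hat f}\sup_{\mathcal F}E\|\hat f-f\|.$$

Estimators take values in the completion. The linear minimax risk $R_L(\epsilon)$ restricts the infimum to series $\hat f=\sum_k y_ka_k$ that converge in mean, with fixed elements $a_k$ of the completion.

Except in Theorem 1, we assume that for some $c,\gamma>0$

$$|P(k)|\ge c\langle k\rangle^\gamma,\qquad m:=1/P\in\ell^2. \tag{1}$$

For $s$ isotropic derivatives this is the familiar condition $s>d/2$.

### 3.2 Our Claims

Whether matching suffices is decided by the quantity

$$b(\lambda)=\sup\{\|f\|_\infty:\ \|P(D)f\|_\infty\le1,\ f_k=0\text{ for }k\in S_\lambda\},$$

where $f$ runs over trigonometric polynomials. Its $L^2$ analog is always at most $1/\lambda$. We say that $P$ satisfies *Bohr's inequality* with constant $B$ if $b(\lambda)\le B/\lambda$ for all $\lambda>0$.

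The $\ell$-th derivative on the circle does so with $B=\pi/2$, by Bohr and Favard [2, 13]. More generally, let $P$ be a polynomial that vanishes only at $0$ and satisfies $P(\rho^{a_1}k_1,\dots,\rho^{a_d}k_d)=\rho P(k)$, with all $a_j>0$. For $\psi\in C_c^\infty(0,\infty)$, the symbol $\psi(|P|/\lambda)/P$ is $\lambda^{-1}$ times a dilate of a fixed test function. Its kernel therefore has $L^1$ norm $O(1/\lambda)$, and a dyadic sum gives Bohr's inequality. This covers powers of the Laplacian and of the heat operator.

We claim that Ibragimov is right for such operators in every invariant norm, and that an inequality of this kind is necessary.

### 3.3 Basic Results

#### 3.3.1 Under Bohr's inequality, matching suffices.

Put $G(\lambda)=E\|1_{S_\lambda}(D)Z\|$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $P$, every invariant norm and every $\epsilon>0$ with $R_N<\infty$,*

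$$R_L\le C\{R_N+b(c/R_N)\}. \tag{2}$$

*If $P$ satisfies Bohr's inequality, then*

$$R_L\asymp R_N\asymp\inf_{\lambda>0}\{1/\lambda+\epsilon G(\lambda)\},$$

*with constants depending only on $B$.*

The norm need not have an unconditional basis or any convexity property beyond the triangle inequality.

#### 3.3.2 Without Bohr's inequality, it does not.

Say that linear estimators *attain the minimax exponent* if $R_L=O(R_N^{1-\eta})$ as $\epsilon\to0$, for every $\eta>0$.

**Theorem 2.** *Under (1), the following are equivalent.*

*(a) Linear estimators attain the minimax exponent in every invariant norm.*

*(b) $b(\lambda)=O(\lambda^{-1+\eta})$ as $\lambda\to\infty$, for every $\eta>0$.*

The norm constructed for the converse is artificial. In the remaining results, the norm is that of $L^p$ in both the class and the loss.

#### 3.3.3 The minimax rate only counts frequencies.

**Theorem 3.** *Suppose that (1) holds and $\#S_\lambda\asymp\lambda^{1/\sigma}$ as $\lambda\to\infty$, with $\sigma>1/2$. Put $r=\sigma/(\sigma+1/2)$. Then*

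$$R_N\asymp\epsilon^r,\qquad 1<p<2+4\sigma.$$

*The lower bound holds for all $p\ge1$. At $p=1$ the upper bound holds within a logarithmic factor.*

#### 3.3.4 The linear rate also sees curvature.

Let $d\ge2$. Write points as $(x,t)\in\mathbb T^{d-1}\times\mathbb T$ and frequencies as $(\xi,\tau)$. For $s>d/2$, take

$$P(\xi,\tau)=\bigl(1+|\xi|^2+(\tau-|\xi|^2)^2\bigr)^{s/2}. \tag{3}$$

For $s=2$, $P(D)$ is the differential operator $1-\Delta_x+(i\partial_t-\Delta_x)^2$. The class consists of spatially smooth approximate solutions of the Schrödinger equation.

The shear $(\xi,\tau)\mapsto(\xi,\tau-|\xi|^2)$ permutes $\mathbb Z^d$. Thus $P(D)$ has the same eigenvalues as $(1-\Delta)^{s/2}$, and Theorem 3 applies with $\sigma=s/d$.

Define the Bochner–Riesz constant of the paraboloid, and the critical index, by

$$\beta_p(N)=\bigl\|e^{-|\xi|^2-N^2(\tau-|\xi|^2)^2}\bigr\|_{M_p(\mathbb R^d)},\qquad \delta=\Bigl(d\,\bigl|\tfrac1p-\tfrac12\bigr|-\tfrac12\Bigr)_+ .$$

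The Bochner–Riesz conjecture for the paraboloid is the statement that $\beta_p(N)=O(N^\eta)$ for every $\eta>0$ when $2d/(d+1)\le p\le2$.

**Theorem 4.** *For the symbol (3), $1\le p<\infty$, all $\epsilon>0$ and all large $N$,*

$$\min\{\epsilon N^{d/2},\,N^{-s}\beta_p(N)\}\ \lesssim\ R_L\ \lesssim\ \epsilon N^{d/2}+\int_N^\infty M^{-s-1}\beta_p(M)\,dM. \tag{4}$$

*Consequently:*

*[1] For $1\le p\le2$, linear estimators attain the minimax exponent if and only if $\beta_p(N)=O(N^\eta)$ for every $\eta>0$. They fail to attain it when $p<2d/(d+1)$.*

*[2] For $1<p<2+4s/d$, with $r=s/(s+d/2)$,*

$$R_L/R_N\gtrsim(\log 1/\epsilon)^{|1/p-1/2|(1-r)}.$$

#### 3.3.5 In the plane, linear estimators are inefficient for every finite $p\ne2$.

**Theorem 5.** *Take the symbol (3) with $d=2$ and $s>1$, and let $1\le p<\infty$. Then*

$$R_L\asymp\begin{cases}\epsilon^{s/(s+1)}(\log1/\epsilon)^{|1/p-1/2|/(s+1)},&4/3\le p\le4,\\[2pt] \epsilon^{(s-\delta)/(s-\delta+1)},&\text{otherwise.}\end{cases}$$

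*For $1<p<2+2s$ we have $R_N\asymp\epsilon^{s/(s+1)}$. For every $p$, $R_N$ is within a logarithmic factor of $\epsilon^{r^*}$, where*

$$r^*=\min\Bigl(\frac{s}{s+1},\ \frac{s-1/2+2/p}{s+1/2}\Bigr). \tag{5}$$

*In particular, $R_L/R_N\to\infty$ whenever $p\ne2$.*

For the differential operator $s=2$, this gives the following orders.

| $p$ | $R_N$ | $R_L$ |
|---|---|---|
| $1$ | $\epsilon^{2/3}$, up to a logarithm | $\epsilon^{3/5}$ |
| $2$ | $\epsilon^{2/3}$ | $\epsilon^{2/3}$ |
| $4$ | $\epsilon^{2/3}$ | $\epsilon^{2/3}(\log1/\epsilon)^{1/12}$ |
| $5$ | $\epsilon^{2/3}$ | $\epsilon^{19/29}$ |

### 3.4 Interpretation

The operators (3) and $(1-\Delta)^{s/2}$ define equivalent problems in $L^2$, and they share a minimax rate for $1<p<2+4s/d$. Within this range, linear estimators achieve the rate for every $p$ in the Sobolev case, and only for $p=2$ in the Schrödinger case.

The reason is focusing. A wave that is spread out at one time can be concentrated at another, so $f$ may be much more spatially inhomogeneous than $P(D)f$. For $p>4$, formula (5) is exactly the two-term exponent of [10] for a planar $L^4$ Sobolev ball under $L^p$ loss. The operator has produced a mismatch that was absent from the statement of the problem.

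## 4 Proof of Theorems 1 and 2

### 4.1 Two Tools

The first tool is a Gaussian prior bound in the tradition of [25, 18].

**Lemma 1.** *Let $u_l$ be finitely many trigonometric polynomials with $\|\sum c_lu_l\|_2^2\le\sum|c_l|^2$ for all $(c_l)$. Put $U=\sum \zeta_lu_l$, with independent standard complex Gaussians $\zeta_l$. For an absolute $c_0>0$,*

$$R_N\ge c_0\,E\|U\|\,\min\{\epsilon,\ 1/E\|P(D)U\|\}.$$

**Proof.** By the singular value decomposition, we may take the $u_l$ orthogonal, with $L^2$ norms at most one. Equivalence of Gaussian moments [20, Chapter 3] and the Paley–Zygmund inequality give an absolute $\pi_0>0$ with $\Pr\{\|U\|>E\|U\|/2\}\ge\pi_0$.

Use the prior $f=\rho U$, where $\rho=\min\{\epsilon,\pi_0/(2E\|P(D)U\|)\}$. Given the data, the $\zeta_l$ are independent Gaussians of variance at least $1/2$. So $f$ is conditionally the sum of a copy of $\rho U/\sqrt2$ and an independent term. By Anderson's inequality [1], every estimator satisfies

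$$\Pr\{\|\hat f-f\|>\rho E\|U\|/(2\sqrt2)\}\ge\pi_0 .$$

Markov's inequality gives $\Pr\{f\notin\mathcal F\}\le\pi_0/2$. Hence $R_N\ge\pi_0\rho E\|U\|/(4\sqrt2)$. ∎

The quantity $E\|a(D)Z\|$ is convex in $a$ and depends only on $|a|$. Therefore

$$E\|a(D)Z\|\le G(\lambda)\sup|a|\qquad\text{if $a$ vanishes off }S_\lambda. \tag{6}$$

Taking $U=1_{S_\lambda}(D)Z'$ in Lemma 1, with $Z'$ a copy of $Z$, now gives

$$R_N\ge c_0\min\{\epsilon G(\lambda),1/\lambda\}. \tag{7}$$

The second tool is the usual reduction to convolutions.

**Lemma 2.** *If a linear estimator has maximum risk $R$, there is a symbol $\phi$ such that $\|f-\phi(D)f\|\le R$ on $\mathcal F$ and $\epsilon E\|(\phi1_F)(D)Z\|\le R$ for every finite $F$. In particular, in $L^p$,*

$$\|(1-\phi)m\|_{M_p}\le R,\qquad \epsilon\|\phi\|_2\le2R. \tag{8}$$

**Proof.** Put $Af=\sum f_ka_k$. Jensen's inequality gives $\|Af-f\|\le R$ on $\mathcal F$. Applied at $f=0$, it gives $\epsilon E\|A1_F(D)Z\|\le R$.

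The class, the norm and the law of $Z$ are invariant under the translations $\tau_h$. So both bounds hold for $\int\tau_{-h}A\tau_h\,dh$. This operator sends $e_k$ to a multiple $\phi(k)e_k$: that is clear when $a_k$ is a polynomial, and follows in general by density. For (8), use $E|z_k|\ge1/2$. ∎

### 4.2 Proof of Theorem 1

Suppose $b(\lambda)<\infty$. Apply the Hahn–Banach theorem to the functional $P(D)f\mapsto f(0)$ on polynomials with spectrum off $S_\lambda$. We obtain a measure $\mu$ of total variation $b(\lambda)$ whose Fourier coefficients equal $1/P$ off $S_\lambda$.

The symbol $\phi(k)=1-P(k)\mu_k$ vanishes off $S_\lambda$ and is bounded by $1+\lambda b(\lambda)$. Moreover, $f-\phi(D)f=\mu*P(D)f$, and convolution with $\mu$ has norm at most $b(\lambda)$ in every invariant norm. By (6), the estimator $\phi(D)Y$ shows that

$$R_L\le b(\lambda)+(1+\lambda b(\lambda))\,\epsilon G(\lambda). \tag{9}$$

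By (7), $R_N>0$. Take $\lambda=c_0/(2R_N)$. Then (7) forces $\epsilon G(\lambda)\le R_N/c_0=1/(2\lambda)$, and (9) gives (2). The same choice shows that $\inf_\lambda\{1/\lambda+\epsilon G(\lambda)\}\le3R_N/c_0$. Under Bohr's inequality, (9) bounds $R_L$ by $1+B$ times this infimum. ∎

### 4.3 Proof of Theorem 2

Under (1), $b(\lambda)\le\|m1_{S_\lambda^c}\|_2\to0$. So (9) gives $R_N\to0$ in every invariant norm, and (b) implies (a) by (2).

For the converse we use norms $\|f\|=\|w(D)f\|_1$ with $w\ge1$. Replacing $f$ by $w(D)f$ turns the problem into the matched $L^1$ problem with colored noise $v(D)Z$, where $v=\epsilon w$. Write $R_L[v]$ and $R_N[v]$ for its risks. The second bound in (8) becomes $\|\phi v\|_2\le2R$.

For $a\in\ell^2$ let $\|a\|_*=\|\sum a(k)e_k\|_1$. Then $\|a\|_{M_p}\le\|a\|_*\le\|a\|_2$ for $1\le p\le\infty$. Fix $\lambda$, put $H=\mathbb Z^d\setminus S_\lambda$, and define

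$$K(\nu)=\inf_\psi\Bigl\{\|(1-\psi)m\|_*+\nu\sup_H|\psi|\Bigr\},$$

the infimum being over finitely supported $\psi$. We show that suitable noise of size $\nu$ costs linear estimators $K(\nu)$, but costs least squares only about $K(\sqrt{\nu/\lambda})$.

#### 4.3.1 Lower bound for linear estimators

**Lemma 3.** *For each $\nu>0$ there is a finitely supported $v_0\ge0$, vanishing on $S_\lambda$, such that $\|v_0\|_2\le\nu$ and $R_L[v]\ge K(\nu)/6$ for all $v\ge v_0$.*

**Proof.** The map $a\mapsto\inf_\psi\{\|a-\psi m\|_*+\nu\sup_H|\psi|\}$ is a seminorm dominated by $\|a\|_*$. By Hahn–Banach there is a function $h$ with $\|h\|_\infty\le1$ such that

$$\sum m(k)\bar h_k=K(\nu),\qquad \Bigl|\sum\psi(k)m(k)\bar h_k\Bigr|\le\nu\sup_H|\psi|\quad\text{for all }\psi.$$

Thus $h_k=0$ on $S_\lambda$ and $\sum|m(k)h_k|\le\nu$. Replace $h$ by a Fejér mean for which the first sum still has modulus at least $K(\nu)/2$. The other properties persist.

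Put $v_0(k)=(\nu|m(k)h_k|)^{1/2}$. Then $\|v_0\|_2\le\nu$, and $\sum|m(k)h_k|^2/v_0(k)^2\le1$ over the support of $v_0$. Given a linear estimator with maximum risk $R$, take $\phi$ from Lemma 2. Testing $(1-\phi)m$ on Fejér kernels gives $|\sum(1-\phi)m\bar h|\le R$. Cauchy–Schwarz gives $|\sum\phi m\bar h|\le\|\phi v_0\|_2\le2R$. Hence $K(\nu)/2\le3R$. ∎

#### 4.3.2 Upper bound for least squares

Let $\hat u$ be the $L^2$ projection of $u+\zeta$ onto a compact convex symmetric set $\mathcal U$ containing $u$. The basic inequality for projections is

$$\|\hat u-u\|_2^2\le\operatorname{Re}\langle\zeta,\hat u-u\rangle\le2\sup_{u'\in\mathcal U}|\langle\zeta,u'\rangle|. \tag{10}$$

For finitely supported $\psi$, project $\psi(D)Y$ onto the closure of $\{(\psi m)(D)g:\|g\|_1\le1\}$. Since $\|\cdot\|_1\le\|\cdot\|_2$, this gives

$$R_N[v]\le\|(1-\psi)m\|_*+\bigl(2E\|(\bar m|\psi|^2v)(D)Z\|_\infty\bigr)^{1/2}. \tag{11}$$

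Fix $0<\alpha<1$ and put $\gamma'=\gamma(1-\alpha)$. Sobolev embedding from $L^q$, with $q$ large and finite, gives $E\|a(D)Z\|_\infty\le C\|\langle k\rangle^{\gamma'}a\|_2$. On $H$, (1) gives $\langle k\rangle^{\gamma'}|m(k)|\le C\lambda^{-\alpha}$. So at $v=v_0$, the right side of (11) is at most

$$C\Bigl\{\|(1-\psi)m\|_*+(\nu\lambda^{-\alpha})^{1/2}\sup_H|\psi|\Bigr\}, \tag{12}$$

where $C$ does not depend on $\lambda$, $\nu$ or $\psi$.

#### 4.3.3 Choice of the noise level

Indicators of large finite sets show that $K(\nu)\le\nu$. If $f$ has spectrum in $H$, then

$$f=\bigl((1-\psi)m+\psi m1_H\bigr)(D)\,P(D)f .$$

Hence $K(1)\ge b(\lambda)$ once $\lambda$ is so large that $\|m1_H\|_2\le1$.

Suppose that (b) fails. Then for some $\alpha_0\in(0,1)$ there are arbitrarily large $\lambda$ with $b(\lambda)\ge\lambda^{-\alpha_0}$. Call these values *bad*. Fix $\alpha\in(\alpha_0,1)$ and an integer $I$ with $\alpha_I:=\alpha(1-2^{-I})>\alpha_0$. Let $\alpha_0<\alpha_1<\dots<\alpha_I$ be equally spaced, and put

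$$\nu_i=\lambda^{-\alpha(1-2^{-i})},\qquad\text{so that}\quad \nu_{i+1}=(\nu_i\lambda^{-\alpha})^{1/2}.$$

For large bad $\lambda$ we have $K(\nu_0)\ge\lambda^{-\alpha_0}$ and $K(\nu_I)\le\lambda^{-\alpha_I}$. So for some $i<I$,

$$K(\nu_i)\ge\lambda^{-\alpha_i},\qquad K(\nu_{i+1})\le\lambda^{-\alpha_{i+1}}.$$

Take $v_0$ from Lemma 3 with $\nu=\nu_i$, and take $\psi$ nearly attaining $K(\nu_{i+1})$. The right side of (11) depends continuously on the restriction of $v$ to $\operatorname{supp}\psi$. By Lemma 3 and (12),

$$R_L[v]\ge\lambda^{-\alpha_i}/6,\qquad R_N[v]\le C\lambda^{-\alpha_{i+1}} \tag{13}$$

for every $v\ge v_0$ that is close enough to $v_0$ on $\operatorname{supp}\psi$.

#### 4.3.4 Assembly into one norm

Suppose $w$ has been defined on a finite set $F_{j-1}$, starting from $F_0=\emptyset$. Choose a large bad $\lambda_j\ge j$ with $S_{\lambda_j}\supset F_{j-1}$, and take its $v_0$ and $\psi$. Put

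$$F_j=S_{\lambda_j}\cup\operatorname{supp}v_0\cup\operatorname{supp}\psi,\qquad w=1+v_0/\epsilon_j\ \text{ on }F_j\setminus F_{j-1}.$$

As $\epsilon_j\to0$, we have $\epsilon_jw\to v_0$ on $F_j$. We can therefore fix $\epsilon_j<1/j$ so that (13) holds for $v=\epsilon_jw$, whatever the later values of $w$.

The sets $F_j$ exhaust $\mathbb Z^d$, so this defines one invariant norm. Choose $\eta>0$ with $(1-\eta)\alpha_{i+1}>\alpha_i$ for all $i<I$. Then $R_L(\epsilon_j)/R_N(\epsilon_j)^{1-\eta}\to\infty$, and (a) fails. ∎

## 5 Proof of Theorems 3–5

### 5.1 Shrinkage, and Proof of Theorem 3

We apply soft thresholding to the values of a filtered function. Let $\operatorname{soft}_T(y)=(1-T/|y|)_+y$. This map is 1-Lipschitz. If $|\zeta|\le T$, it has the uniform shrinkage property $|\operatorname{soft}_T(u+\zeta)|\le|u|$ of [10]. Hence, for every $\zeta$,

$$|\operatorname{soft}_T(u+\zeta)-u|\le2\min(|u|,T)+(|\zeta|-T)_+ .$$

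Let $\zeta$ be a centered complex Gaussian field with pointwise variance at most $\nu^2$. Since $\Pr\{|z_k|>x\}=e^{-x^2}$, we get for $q\le p<\infty$

$$E\|\operatorname{soft}_T(u+\zeta)-u\|_p\le2\|u\|_q^{q/p}\,T^{1-q/p}+C_p\,\nu\, e^{-T^2/(p\nu^2)}. \tag{14}$$

The lower bound in Theorem 3 is (7) with $\lambda=\epsilon^{-r}$, because $G(\lambda)\ge\frac12(\#S_\lambda)^{1/2}$.

For the upper bound, choose $j_0$ with $2^{-j_0\sigma}\asymp\epsilon2^{j_0/2}\asymp\epsilon^r$. Keep the data on $S_{2^{j_0\sigma}}$, at cost $O(\epsilon^r)$. For $j=j_0+l$, $l\ge1$, let $\Pi_j$ project onto the frequencies with $2^{(j-1)\sigma}<|P|\le2^{j\sigma}$. We estimate $u_j=\Pi_jf$ from $\Pi_jY$. The noise has pointwise standard deviation at most $\nu_j=C\epsilon2^{j/2}$.

*Case $1<p\le2$.* Project $\Pi_jY$ onto the closure of $\{\Pi_jm(D)g:\|g\|_p\le1\}$. By (10),

$$E\|\hat u_j-u_j\|_p^2\le2\epsilon E\|\Pi_j\bar m(D)Z\|_{p'}\lesssim\epsilon\,2^{j/2-j\sigma}\asymp\epsilon^{2r}2^{-l(\sigma-1/2)}.$$

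*Case $p=1$.* The Gaussian polynomial above has degree $2^{O(j)}$ by (1). Its expected supremum therefore obeys the same bound with an extra factor $\sqrt j$.

*Case $2<p<2+4\sigma$.* Here $\|P(D)f\|_2\le1$, so $\|u_j\|_2\lesssim2^{-j\sigma}$. Threshold at $T_j=\nu_j\sqrt{pl}$, a level-dependent choice in the manner of [7]. By (14) with $q=2$, the expected error is at most

$$C\epsilon^r\bigl\{\sqrt l\;2^{-l(2+4\sigma-p)/(2p)}+(\sqrt2/e)^l\bigr\}.$$

In each case, summing the expected errors over $l$ proves both the convergence of $\sum\hat u_j$ and the stated bound. ∎

### 5.2 Translation into a Multiplier Problem

We now prove (4). Use the coordinates $k=(\xi,\omega)$ with $\omega=\tau-|\xi|^2$, so that $m(k)=\langle k\rangle^{-s}$. For a function $a$ of $k$, let $[a]_{\mathbb T}$ and $[a]_{\mathbb R}$ be the $M_p$ norms of $a(\xi,\tau-|\xi|^2)$ on $\mathbb T^d$ and $\mathbb R^d$. Write $a_N=a(\cdot/N)$. We need four facts.

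(i) Both norms are invariant under translation of $a$, by lattice vectors in the periodic case. Indeed, translation by $(\xi_0,\omega_0)$ corresponds to the affine bijection
$$(\xi,\tau)\mapsto(\xi+\xi_0,\ \tau+2\xi_0\cdot\xi+|\xi_0|^2+\omega_0).$$
Consequently $[a*c]\le[a]\,\|c\|_1$, with convolution and $\|c\|_1$ taken on $\mathbb Z^d$ or $\mathbb R^d$ respectively.

(ii) $[a(\rho\xi,\rho^2\omega)]_{\mathbb R}=[a]_{\mathbb R}$. In particular, $\beta_p(N)=[g_N]_{\mathbb R}$ for $g(k)=e^{-|k|^2}$.

(iii) Multiplication by $\chi(\xi/N)$, for a fixed test function $\chi$, is bounded in both norms uniformly in $N$.

(iv) $[a]_{\mathbb T}\le[a]_{\mathbb R}$ for continuous $a$, by de Leeuw's restriction theorem [6].

#### 5.2.1 Upper bound

We have

$$m(k)=\frac1{\Gamma(s/2)}\int_0^\infty u^{s/2-1}e^{-u\langle k\rangle^2}\,du. \tag{15}$$

Define the filter

$$\Phi_N(k)=\frac1{\Gamma(s/2)}\int_{\langle k\rangle^2/N^2}^\infty u^{s/2-1}e^{-u}\,du .$$

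Then $(1-\Phi_N)m$ is the part of (15) with $u\le N^{-2}$. Substituting $u=M^{-2}$ and using (ii) and (iv) gives the first of the bounds

$$[(1-\Phi_N)m]_{\mathbb T}\lesssim\int_N^\infty M^{-s-1}\beta_p(M)\,dM,\qquad\|\Phi_N\|_2\lesssim N^{d/2}. \tag{16}$$

The second is immediate. These bound the bias and the noise of $\Phi_N(D)Y$, and prove the right side of (4).

#### 5.2.2 Lower bound

Let a linear estimator have maximum risk $R$, and take $\phi$ from (8). We know nothing about the regularity of $\phi$. The idea is to smooth it using the symmetry (i).

*Step 1: removing $\phi$.* Fix a Schwartz function $\kappa\ge0$ with $\kappa(0)=1$ and Fourier transform supported in $[-1/10,1/10]^d$. Take a Schwartz function $V$ whose transform equals one on this cube and vanishes off $[-1,1]^d$. By Poisson summation, $\kappa_N=\kappa_N*N^{-d}V_N$ on $\mathbb Z^d$. So (i) gives

$$[\kappa_N(\cdot-k)-\kappa_N]_{\mathbb T}\le C\min(1,|k|/N)\,[\kappa_N]_{\mathbb T}. \tag{17}$$

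Let $\chi\ge0$ be a nonzero test function supported in $1\le|\xi|\le2$. For a small constant $c_1$, define a probability on $\mathbb Z^d$ by

$$\pi(k)=\chi\bigl(\xi/(c_1N)\bigr)\,m(k)/\Sigma .$$

Since $s>1$, for large $N$ the normalizing constant satisfies $\Sigma\asymp(c_1N)^{d-s}$. Also $\pi\{|k|>Ac_1N\}\le CA^{1-s}$ for $A\ge4$. Thus

$$\sum_k\pi(k)\min(1,|k|/N)\le Ac_1+CA^{1-s}.$$

Choose $A$ large and then $c_1$ small, so that (17) yields $[\kappa_N*\pi]_{\mathbb T}\ge\frac12[\kappa_N]_{\mathbb T}$. With $c_1$ now fixed, $\pi\le CN^{-d}$ and hence $\|\pi\|_2\le CN^{-d/2}$.

Split $\pi=(1-\phi)\pi+\phi\pi$. By (i), (iii) and (8),

$$\begin{aligned}\tfrac12[\kappa_N]_{\mathbb T}&\le\|\kappa_N\|_{\ell^1}\,[(1-\phi)\pi]_{\mathbb T}+\|\phi\|_2\,\|\pi\|_2\,[\kappa_N]_{\mathbb T}\\&\le CN^sR+\frac{CR}{\epsilon N^{d/2}}\,[\kappa_N]_{\mathbb T}.\end{aligned}$$

Therefore $R\gtrsim\min\{\epsilon N^{d/2},N^{-s}[\kappa_N]_{\mathbb T}\}$. It remains to show that $\beta_p(N)\lesssim[\kappa_N]_{\mathbb T}$.

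*Step 2: leaving the torus.* Put $\kappa'=\chi_0(\xi)\kappa$, where $\chi_0\ge0$ is a test function supported in $|\xi|\le1$ with $\chi_0(0)=1$. Let $\tilde\kappa$ be the inverse Fourier transform of $\kappa$ in $\omega$. The Euclidean kernel associated with $\kappa'_N$ is a constant multiple of

$$N^d\int\chi_0(\xi)\,\tilde\kappa(\xi,Nt)\,e^{iN(x\cdot\xi+Nt|\xi|^2)}\,d\xi .$$

It vanishes unless $|Nt|\le1/10$. For $|x|\ge1$, integration by parts bounds it by $CN^d(N|x|)^{-2d}$. So it is supported in $[-1,1]^d$, apart from a term of bounded $L^1$ norm.

For a kernel with this support, the operator norm on $L^p(\mathbb R^d)$ is at most a constant times that of its periodization. To see this, cut the input into unit cubes; the outputs have bounded overlap and each fits inside one period. Using (iii) and $[\kappa_N]_{\mathbb T}\ge\kappa(0)=1$, we obtain

$$[\kappa'_N]_{\mathbb R}\lesssim[\kappa'_N]_{\mathbb T}+1\lesssim[\kappa_N]_{\mathbb T}.$$

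*Step 3: changing the bump.* This is a Calderón-type reproducing argument. Since $\int\kappa'>0$, the Fourier transform of $\kappa'$ has no zero on a small cube about the origin. Take a test function $\vartheta$ supported there and equal to one near $0$. Put $\vartheta^j(x,t)=\vartheta(2^{-j}x,4^{-j}t)$ for $j\ge0$, and $\vartheta^{-1}=0$. Also put $\kappa^j(\xi,\omega)=\kappa'(2^j\xi,4^j\omega)$.

Define $c_j$ by $\widehat{c_j}=\widehat g\,(\vartheta^j-\vartheta^{j-1})/\widehat{\kappa^j}$. Then $g=\sum_{j\ge0}c_j*\kappa^j$, and the rapid decay of $\widehat g$ and its derivatives gives $\sum\|c_j\|_1<\infty$. Dilate by $N$ and apply (i) and (ii):

$$\beta_p(N)=[g_N]_{\mathbb R}\le[\kappa'_N]_{\mathbb R}\sum_j\|c_j\|_1 .$$

This proves (4). The last step also shows that the Gaussian in $\beta_p$ may be replaced by any Schwartz function with nonzero integral. ∎

### 5.3 Application to Rates

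We use the following facts of harmonic analysis, which are known in essence [4, 5, 14, 15, 19, 21]. The appendix verifies them in our normalization.

**Proposition 1.** *Put $B_p(N)=\max\{N^\delta,(\log N)^{|1/p-1/2|}\}$. For $d\ge2$ and $N\ge2$,*

$$B_p(N)\lesssim\beta_p(N)\lesssim N^{(d-1)/2}.$$

*For $d=2$, $\beta_p(N)\asymp B_p(N)$.*

#### 5.3.1 End of the proof of Theorem 4

Suppose $\beta_p(N)=O(N^\eta)$ for all $\eta>0$. Then (4), with $N=\epsilon^{-1/(s+d/2)}$, gives $R_L\le\epsilon^{r-o(1)}$.

Otherwise, $\beta_p(N)\ge N^\eta$ for some $\eta\in(0,s)$ and arbitrarily large $N$. At $\epsilon=N^{-(s-\eta+d/2)}$, (4) gives $R_L\gtrsim\epsilon^{(s-\eta)/(s-\eta+d/2)}$. This exponent is smaller than $r$. Comparison with Theorem 3 proves the equivalence in [1]. The final assertion of [1] follows from Proposition 1, since $\delta>0$ for $p<2d/(d+1)$.

For [2], insert the logarithmic bound of Proposition 1 in (4) and balance the two terms of the minimum. ∎

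#### 5.3.2 Proof of Theorem 5

The order of $R_L$ follows from (4) and Proposition 1 on choosing $N$ with $\epsilon N\asymp N^{-s}B_p(N)$. Theorem 3 gives the statements about $R_N$ for $p<2+2s$, a range which includes $p=4$. It remains to prove (5) for $p>4$. Here $\delta=1/2-2/p$. Choose powers of two

$$N_0\asymp\epsilon^{-1/(s+1)},\qquad N_1\asymp\epsilon^{-1/(s+1/2)},$$

so that $\epsilon^{r^*}\asymp\max(\epsilon N_0,N_1^{\delta-s})$.

*Upper bound.* Keep $\Phi_{N_0}(D)Y$, at cost $O(\epsilon N_0)$. Discard $(1-\Phi_{N_1})(D)f$, at cost $O(N_1^{\delta-s})$ by (16).

For dyadic $N_0<N\le N_1$, put $u_N=(\Phi_N-\Phi_{N/2})(D)f$. Since $\|P(D)f\|_4\le1$, (16) gives $\|u_N\|_4\lesssim N^{-s}(\log N)^{1/4}$. The corresponding noise has standard deviation at most $\nu=C\epsilon N$.

Threshold at $T=\nu\sqrt{p\log(1/\epsilon)}$ and use (14) with $q=4$. Apart from a term $O(\epsilon)$ and a logarithmic factor, the error is

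$$N^{-4s/p}(\epsilon N)^{1-4/p}.$$

This is a power of $N$, so it is largest at an endpoint. At $N_0$ and $N_1$ it has order $\epsilon N_0$ and $N_1^{\delta-s}$ respectively. There are $O(\log1/\epsilon)$ levels, which proves the upper bound.

*Lower bound.* Theorem 3 gives $R_N\gtrsim\epsilon N_0$. For the other term, let $N=N_1$ and put

$$h(x,t)=\theta(t)\sum_{N<\xi\le2N}e^{i(\xi x+\xi^2t)},\qquad\theta=1_{[1/N,2/N]}.$$

Van der Corput's second derivative test bounds the sum by $C(Nt^{1/2}+t^{-1/2})$. Hence $\|h\|_\infty\lesssim\sqrt N$.

The translates $h_l(x,t)=h(x,t-l/N)$, $1\le l\le N$, have essentially disjoint supports and $L^2$ norms at most one. On their spectrum $m\le N^{-s}$. So the functions $u_l=N^sm(D)h_l$ satisfy the inequality required in Lemma 1, and $E\|P(D)U\|_p\lesssim N^{s+1/2}$.

By (15), $m(D)h=\sum_\xi c_\xi(t)e^{i(\xi x+\xi^2t)}$, where

$$c_\xi=\frac1{\Gamma(s/2)}\int_0^\infty u^{s/2-1}e^{-u(1+\xi^2)}\,e^{u\partial_t^2}\theta\,du .$$

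The heat kernel is positive. Keeping only $N^{-2}\le u\le2N^{-2}$ shows that $c_\xi(t)\gtrsim N^{-s}$ for $|t|\le1/N$. On the box $|x|\le1/(4N)$, $|t|\le1/(8N^2)$, all the phases have modulus at most one. Thus $|u_l|\gtrsim N$ on the $l$-th translate of this box.

It follows that $E|U|\gtrsim N$ on a set of measure $\asymp N^{-2}$, and so $E\|U\|_p\gtrsim N^{1-2/p}$. Apply Lemma 1 to Fejér means of the $u_l$ and pass to the limit:

$$R_N\gtrsim N^{1-2/p}\min(\epsilon,N^{-s-1/2})\asymp N_1^{\delta-s}.\qquad∎$$

## 6 Discussion

### 6.1 Extensions

Theorem 1 covers stationary colored Gaussian noise and periodic deconvolution, provided the symbols involved do not vanish. Whitening the data only replaces one invariant norm by another. The same proof also applies to real data when $P(D)$ is a real operator.

### 6.2 Limitations

Theorem 2 characterizes equality of exponents. We do not know whether a bound on $R_L/R_N$ that is uniform over norms forces Bohr's inequality itself. In Theorem 5, the logarithmic factor in $R_N$ is not determined for $p=1$ or $p\ge2+2s$. The Schrödinger example uses complex-valued functions. Our estimators are allowed to know the class and the loss.

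### 6.3 Relations to other work

Theorem 1 is a white noise form of the matched $L^p$ results [3, 16], extended to all invariant norms with one constant. The general theory of [18] allows arbitrary linear observations, but needs spectratopic norms and loses a logarithm. Here the norm is arbitrary and the condition falls on the operator. The counterexamples of [22, 23, 9, 26] use different norms for the class and the loss, whereas those of Theorems 4 and 5 use one.

Constraints that combine smoothness with a small residual in a differential equation occur in physics-informed regression. With quadratic penalties they lead to linear kernel methods [12]. Theorem 5 shows that the adequacy of linear methods can be special to the quadratic case.

The Bochner–Riesz conjecture is a classical theorem for $d=2$ [4, 15]. Proofs of closely related higher-dimensional conjectures were announced in 2026; see [24] and the introduction of [27]. Nothing here depends on them. Any upper bound for $\beta_p$ becomes a bound for the linear minimax risk through (4).

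## 7 Appendix: Proof of Proposition 1

By duality, $\beta_p=\beta_{p'}$.

### 7.1 The power bounds

The multiplier defining $\beta_p(N)$ has kernel

$$\mathcal K(x,t)=cN^{-1}e^{-t^2/(4N^2)}\,(1-it)^{-(d-1)/2}\exp\Bigl(-\frac{|x|^2}{4(1-it)}\Bigr). \tag{18}$$

Its $L^1$ norm is $O(N^{(d-1)/2})$, which is the general upper bound.

Apply the multiplier to the Schwartz function with transform $e^{-|\xi|^2-(\tau-|\xi|^2)^2}$. The output has the form (18), with $2-it$ for $1-it$ and $(N^2+1)^{1/2}$ for $N$. Its modulus is at least $cN^{-(d+1)/2}$ on the set $|x|\le N\le t\le2N$. Hence $\beta_p(N)\gtrsim N^{d/p-(d+1)/2}$. Together with $\beta_p\ge1$ and duality, this gives $\beta_p(N)\gtrsim N^\delta$.

### 7.2 The logarithmic lower bound

We use Fefferman's argument [14] with the sharp Kakeya construction of [19]; compare [21, (3.11)]. Restricting a continuous multiplier to a subspace does not increase its norm [6]. So we may take $d=2$. By duality and Section 7.1, we may take $1<p<2$.

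Let $M=2^J\asymp\sqrt N$. For $a=\sum_{j=1}^Ja_j2^{-j}$ with digits $a_j\in\{0,1\}$, define a line of slope $a$ and a tube by

$$\ell_a(u)=\sum_ja_j2^{-j}(u-j/J),\qquad Q_a=\{(x,t):|x+N\ell_a(t/N)|\le N/M\}.$$

*The tubes overlap heavily for $t\in I_0=[0,N]$.* For $(i-1)/J\le u\le i/J$, the digits with $j\ge i$ change $\ell_a(u)$ by at most $4\cdot2^{-i}/J$. The $1/M$-neighborhood of $\{\ell_a(u)\}_a$ therefore has length at most $4/J+2^{i-J}$. Integrating in $u$, the union of the tubes over $I_0$ has area at most $6N^2/J$.

*They have bounded overlap for $t\in I_1=[2N,3N]$.* Let $a>a'$ be consecutive slopes, first differing at digit $i$. For $u\ge2$,

$$\ell_a(u)-\ell_{a'}(u)\ge(u-i/J)\Bigl(2^{-i}-\sum_{i<j\le J}2^{-j}\Bigr)\ge1/M .$$

Take a nonzero test function $\chi$ supported in $[-1/5,1/5]$, and form the wave packets

$$W_a(x,t)=M\int\chi\bigl(M(\xi-a/2)\bigr)\,e^{i\xi(x+N\ell_a(0))+it\xi^2}\,d\xi .$$

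For $|t|\le3N$, integration by parts gives $|W_a|\lesssim(1+|x+N\ell_a(t/N)|/M)^{-10}$. Thus $(\sum|W_a|^2)^{1/2}$ is dominated by a summable combination of $x$-translates of $(\sum1_{Q_a})^{1/2}$.

Over either time interval, the areas of the tubes sum to $O(N^2)$. The inequalities of Khintchine, Hölder and Markov now provide signs for which $W=\sum\pm W_a$ satisfies

$$\|1_{I_0}W\|_p\lesssim N^{2/p}J^{-(1/p-1/2)},\qquad\|1_{I_1}W\|_{p'}\lesssim N^{2/p'}.$$

The packets have disjoint spectra in $x$, all within $[-1,1]$, so $\|W(\cdot,0)\|_2^2\asymp M^2\asymp N$. By Plancherel's theorem in $x$,

$$\langle\mathcal K*(1_{I_0}W),1_{I_1}W\rangle\asymp\|W(\cdot,0)\|_2^2\int_{I_1}\!\int_{I_0}N^{-1}e^{-(t-t')^2/(4N^2)}\,dt'\,dt\asymp N^2 .$$

Hence $\beta_p(N)\gtrsim J^{1/p-1/2}$, and $J\asymp\log N$.

### 7.3 The upper bound in the plane

We use the following theorem of Hörmander [15, Section 1]. Let $A\in C_c^\infty(\mathbb R^2\times\mathbb R)$. Let $\varphi(z,y)$ be real and smooth, and suppose the Jacobian of $(\partial_y\varphi,\partial_y^2\varphi)$ with respect to $z$ has no zero on $\operatorname{supp}A$. Then for $\rho\ge2$ the operator

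$$f\mapsto\int e^{i\rho\varphi(z,y)}A(z,y)f(y)\,dy$$

maps $L^p(\mathbb R)$ to $L^p(\mathbb R^2)$ with norm $O(\rho^{-1/2}(\log\rho)^{1/2-1/p})$ for $2\le p\le4$, and $O(\rho^{-2/p})$ for $p>4$.

In both cases the bound is $O(\rho^{-1/2}B_p(\rho))$. By the uniform boundedness principle, for a fixed support the constant is controlled by finitely many derivatives of $A$.

Cut (18) smoothly into a piece with $|t|\le2$, whose $L^1$ norm is $O(1/N)$, and dyadic pieces with $|t|\asymp\rho\ge2$. After the substitution $(x,t)=\rho(X,T)$, such a piece is convolution with

$$N^{-1}\rho^{3/2}\,e^{-i\rho X^2/(4T)}A_\rho(X,T).$$

Here $A_\rho$ is supported in $1/2\le|T|\le2$, and each of its derivatives is $O(e^{-cX^2-c\rho^2/N^2})$.

Split $A_\rho$ smoothly according to $|X/T-l|\le1$, $l\in\mathbb Z$. The shear $X\mapsto X+lT$ moves the $l$-th part to a fixed compact set. It changes the phase only by a linear function, which does not affect the operator norm. The derivatives of the resulting amplitudes are summable in $l$.

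For each part, localize the input to a unit square, freeze its second variable, and apply Hörmander's theorem with $\varphi=-(X-y)^2/(4T)$. The Jacobian has modulus $1/(4|T|^3)$, so the theorem applies. Minkowski's inequality in the frozen variable then bounds the norm of the dyadic piece by

$$C\,(\rho/N)\,e^{-c\rho^2/N^2}B_p(\rho).$$

The sum over dyadic $\rho$ is $O(B_p(N))$. This proves the bound for $p\ge2$, and duality gives the rest. ∎
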